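# Order determination in heterogeneous sufficient dimension reduction without linearity or smoothness: Exceptional subspaces and the detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the structural dimension of a regression can be determined with no linearity, coverage or smoothness condition. The data may sit on machines with different covariate densities and different links. We show that no estimate is consistent in all such models. Nevertheless, one explicit estimate is strongly consistent for all links and all covariate densities of finite variance and entropy, provided the central subspace avoids an exceptional set determined by those densities. Within the $d(p-d)$-dimensional manifold of $d$-dimensional subspaces of $\mathbb R^p$, this set has Hausdorff dimension at most $(d-1)(p-d)$, and no estimate can do better. We also find the weakest additional direction that can be detected by a test valid at most subspaces. With $N$ observations, $n$ per machine, its strength is $N^{-1/2}+(Nn)^{-(p-d)/(2p)}$, up to logarithmic factors.

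*AMS 2020 subject classifications:* 62B05, 62G10, 62G20, 28A78

*Keywords:* Distributed testing, Hausdorff dimension, Order determination, Sufficient dimension reduction

## 1. Introduction

Sufficient dimension reduction replaces the covariates by a few linear combinations that retain all the information about the response [4,12]. Its appeal is that it needs no model for the link, that is, for the conditional law of the response. Every application must decide how many combinations to keep. Many procedures are available, for example, sequential tests [2,12], information criteria [14,22], cross-validation [20] and the ladle estimate [13].

Our starting point is Chen et al. [3], who determine the order from heterogeneous distributed data by estimating the rank of a loading matrix. The rank equals the structural dimension if the covariates satisfy the linearity condition and the matrix covers the central subspace. They support the linearity condition by the theorem of Hall and Li [11], under which it holds approximately at most subspaces when the dimension is large. The error of this approximation does not shrink with the sample size, so massive data will eventually detect it.

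Methods that avoid these two conditions rely on smoothness or on a rate of convergence [14,20,21]. Dong et al. [7] recently identified the lack of a rate as the obstacle to consistent order determination for their method. On the negative side, conditional independence has no uniformly valid test with nontrivial power [19], and no consistent test with finite-precision decision regions [1]. The minimax theory of [16] therefore imposes smoothness. To our knowledge, it has not been settled how far the order can be determined in a truly model-free way. We give three answers.

1. **It can be determined at almost every subspace.** Under an arbitrarily weak, prescribed integrability condition on the covariate densities, one estimate is strongly consistent for all links, outside a set of subspaces of Hausdorff dimension at most $(d-1)(p-d)$ (Theorem 1).
2. **This is the best possible.** Every estimate that recognizes smooth models of full order fails on a set of that dimension, even under the linearity condition. Without the integrability condition, it can be made to fail at almost every subspace (Theorem 2).
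3. **The cost depends on the local sample size.** For testing order $d$ against a larger order, the detection boundary is $N^{-1/2}+(Nn)^{-(p-d)/(2p)}$ up to logarithms (Theorems 3 and 4). When $n=N^a$, the oracle exponent of [3] survives the removal of the linearity condition if and only if $a\ge d/(p-d)$.

The positive results rest on the fact that most projections of a rough density are smooth. This fact, the exponent $(d-1)(p-d)$ and the Fourier argument in Lemma 3 come from the projection theory of Falconer [8] and Peres and Schlag [17]. Conditional covariance criteria were used in [10], and density-weighted pair statistics in [9]. The diagonal argument for Theorem 2 is in the tradition of [5,6], and hiding dependence at fine scales is the idea behind [19]. The proof of Theorem 4 adapts the mixtures of Robins et al. [18]. The additional difficulty in both lower bounds is that the covariate density must be chosen before the subspace.

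Section 2 presents the estimate and the limits of consistency. Section 3 derives the detection boundary, and Section 4 contains some remarks.

We use the following notation. Generic positive constants are written $C$ and $c$. For a subspace $V$, $P_V$ is the orthogonal projection and $P_V^\perp=I-P_V$. The set $\mathcal G_d$ of $d$-dimensional subspaces of $\mathbb R^p$ carries the metric $\|P_V-P_W\|_F$ and the uniform probability measure $\mu_d$. The standard normal densities on $\mathbb R^p$ and on $V$ are $\gamma$ and $\gamma_V$, and $\varphi_\delta$ is the $N(0,\delta^2I)$ density on either space. For integrable $F$, let
$$\Pi_VF(z)=\int_{V^\perp}F(z+w)\,dw,\qquad z\in V.$$
Then $\|\Pi_VF\|_1\le\|F\|_1$, and the Fourier transform of $\Pi_VF$ is the restriction to $V$ of the Fourier transform $\mathcal FF$. The $i$th largest singular value of a matrix is $\sigma_i(\cdot)$.

## 2. Order determination

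There are $m$ independent machines. Machine $j$ holds $n$ independent copies $(x_{i,j},y_{i,j})$ of a pair $(x,y)\in\mathbb R^p\times\mathbb R^q$ with law $\Pr_j$. Let $N=mn$. Both the covariate density $f_j$ and the link may vary with $j$.

A subspace $V$ is *sufficient* if, at every machine, $y$ and $x$ are independent given $P_Vx$. The *structural dimension* $d_0$ is the least dimension of a sufficient subspace. When the central subspace exists, it is the only sufficient subspace of dimension $d_0$. In this section $m,p,q$ are fixed and $n\to\infty$. The classical setting is $m=1$.

### 2.1. A brief review of order determination through reduced rank regression

For centered covariates with a common covariance $\Sigma$, and possibly transformed responses, Chen et al. [3] estimate
$$B_0=\Sigma^{-1}m^{-1}\sum_{j=1}^mE_j(xy^\top).\tag{1}$$
If $V$ is sufficient and $E_j(x\mid P_Vx)$ is linear for every $j$, the columns of $B_0$ lie in $V$. For fixed $p$ and $q$, the rank can be recovered when the nonzero singular values are large compared with $N^{-1/2}$. The rank falls short of $d_0$ when coverage fails, and it may exceed $d_0$ when linearity fails.

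### 2.2. A model-free estimate for heterogeneous data

Let $(A_l,S_l)$, $l\ge1$, list all pairs of lower orthants with rational corners in $\mathbb R^p$ and $\mathbb R^q$. Put $A_0=\mathbb R^p$. Define
$$f_j^{A,S}(x)=f_j(x)1_A(x)\Pr\nolimits_j(y\in S\mid x),\qquad \mathbf f_{j,l}=\big(f_j^{A_l,S_l},\,f_j^{A_l,\mathbb R^q},\,f_j^{\mathbb R^p,S_l},\,f_j\big).$$
Let $\Gamma(s,t,u,v)=|s-tu/v|$, with $0/0=0$. For the array $\mathbf f=(\mathbf f_{j,l})$, set
$$D(V;\mathbf f)=\frac1m\sum_{j}\sum_{l\ge1}2^{-l}\int_V\Gamma(\Pi_V\mathbf f_{j,l}),\qquad \|\mathbf f\|=\frac1m\sum_j\sum_{l\ge1}2^{-l}\|\mathbf f_{j,l}\|_1,$$
where the last norm adds the $L_1$ norms of the four components.

The integral equals $E_j|\mathrm{cov}_j\{1_{A_l}(x),1_{S_l}(y)\mid P_Vx\}|$. Hence $D(V;\mathbf f)=0$ if and only if $V$ is sufficient. On the convex cone $\{0\le s,t,u\le v\}$, the partial derivatives of $s-tu/v$ are bounded by one. For arrays with values in this cone, therefore,
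$$\sup_V|D(V;\mathbf f)-D(V;\mathbf f')|\le\|\mathbf f-\mathbf f'\|.\tag{2}$$
Rotations act continuously on $L_1$, so (2) also shows that $D(V;\mathbf f)$ is continuous in $V$.

Fix any nondecreasing unbounded function $\Phi:[0,\infty)\to[1,\infty)$.

**Algorithm 1.** Put $k=\lceil(\log n)^{1/2}\rceil$, $\delta=2^{-k}$ and $\tau_n=1/k+1/\Phi(k)$.

1. Machine $j$ forms its part of the array $\widehat{\mathbf f}$ from
$$\widehat f_j^{A,S}(x)=n^{-1}\sum_{i=1}^n1(x_{i,j}\in A,\ y_{i,j}\in S)\,\varphi_\delta(x-x_{i,j}).$$
2. The central machine averages the local criteria to obtain $D(V;\widehat{\mathbf f})$.
3. Output the least $d<p$ with $\min_{V\in\mathcal G_d}D(V;\widehat{\mathbf f})\le\tau_n$, or $p$ if there is none. Call the output $\widehat d$.

The error $\|\widehat{\mathbf f}-\mathbf f\|$ may tend to zero much more slowly than $\tau_n$. The algorithm works because, at most subspaces, the projected error has a rate even though the full error has none.

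### 2.3. Theoretical properties

We use two conditions, neither of which involves the response.

**(C1)** At each machine the covariates have a Lebesgue density $f_j$.

**(C2)** $\int f_j\,\Phi(f_j/\gamma)<\infty$ for each $j$.

With $\Phi(t)=\log(e+t)$, (C2) holds whenever the covariates have finite variance and finite differential entropy. Every density satisfies (C2) for some $\Phi$.

**Theorem 1.**

*(i) Under (C1), almost surely $\widehat d\ge d_0$ for all large $n$.*

*(ii) Under (C1) and (C2), there are Borel sets $\mathcal E_d\subset\mathcal G_d$, $1\le d<p$, depending only on $f_1,\dots,f_m$, with Hausdorff dimension*
$$\dim_H\mathcal E_d\le(d-1)(p-d),$$
*such that the following holds for all links. If $d_0\in\{0,p\}$, or if some sufficient $V\in\mathcal G_{d_0}$ lies outside $\mathcal E_{d_0}$, then almost surely $\widehat d=d_0$ for all large $n$.*

*(iii) The restriction $V\notin\mathcal E_{d_0}$ is unnecessary if, for some $a>0$, either $\|f_j(\cdot+u)-f_j\|_1\le C\|u\|^a$ for all $j,u$, or the functions $\Pr_j(y\in S_l\mid P_Vx=\cdot)$ are $a$-Hölder uniformly in $j,l$.*

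Three lemmas prepare the proof. Write $e_k=m^{-1}\sum_j\int f_j1(f_j>k\gamma)$. Then $e_k\to0$ under (C1), and $e_k\Phi(k)\to0$ under (C2).

**Lemma 1.** *Under (C1), almost surely $\|\widehat{\mathbf f}-\mathbf f*\varphi_\delta\|\le8e_k+o(1/k)$.*

**Proof of Lemma 1.** The mean of $\widehat{\mathbf f}$ is $\mathbf f*\varphi_\delta$. Consider one component. By the Cauchy–Schwarz inequality, its expected $L_1$ deviation on the ball of radius $k$ is at most
$$C(k^p\|\varphi_\delta\|_2^2/n)^{1/2}\le C(k2^k)^{p/2}n^{-1/2}=o(1/k).$$
Let $G$ be an independent standard normal vector. Outside the ball, the expected deviation is at most
$$2\Pr\nolimits_j(\|x+\delta G\|>k)\le2\int f_j1(f_j>k\gamma)+2k\Pr(\sqrt2\|G\|>k).$$
Summing gives the bound in expectation. Changing one observation changes the norm by at most $8/N$. The bounded differences inequality and the Borel–Cantelli lemma give the almost sure bound. □

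For $h\in L_1(V)$ and $G$ standard normal on $V$, define $\omega_\delta(h)=E\|h(\cdot+\sqrt2\delta G)-h\|_1$. This is a seminorm bounded by $2\|h\|_1$. The next lemma bounds the bias by a quantity that does not involve the links.

**Lemma 2.** *If $V\ne\{0\}$ is sufficient, then*
$$D(V;\mathbf f*\varphi_\delta)\le m^{-1}\sum_j\sum_{l\ge0}2^{-l}\omega_\delta\{\Pi_V(f_j1_{A_l})\}.$$
*If the links are Hölder as in Theorem 1(iii), the left side is also at most $C\delta^a$.*

**Proof of Lemma 2.** Fix $j$ and $l\ge1$. Let $h=\Pi_Vf_j$, $h_A=\Pi_V(f_j1_{A_l})$ and $g(z)=\Pr_j(y\in S_l\mid P_Vx=z)$. Sufficiency gives $\Pi_V\mathbf f_{j,l}=(gh_A,h_A,gh,h)$. Projection commutes with Gaussian convolution. With $R=(h_A*\varphi_\delta)/(h*\varphi_\delta)\in[0,1]$, the integrand of the criterion at $z$ is thus
$$\Big|\int\varphi_\delta(z-u)\,g(u)\{h_A(u)-R(z)h(u)\}\,du\Big|.\tag{3}$$
The term in braces has absolute value at most
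$$|h_A(u)-h_A*\varphi_\delta(z)|+|h(u)-h*\varphi_\delta(z)|.$$
By Jensen's inequality, the integral of (3) over $z$ is at most $\omega_\delta(h_A)+\omega_\delta(h)$. This proves the first claim.

The expression (3) is unchanged when $g(u)$ is replaced by $g(u)-g(z)$. The term in braces is also bounded in absolute value by $h(u)$. These two facts give the second claim. □

**Lemma 3.** *Let $1\le d<p$ and $0<s\le1$. Let $\nu$ be a probability measure on $\mathcal G_d$ giving mass at most $Cr^{(d-1)(p-d)+s}$ to every ball of radius $r$. If $0\le F\le k\gamma$, then*
$$\int\omega_\delta(\Pi_VF)\,\nu(dV)\le Ck\delta^{s/3}.$$

**Proof of Lemma 3.** For a unit vector $u$, the subspaces containing $u$ form a compact manifold of dimension $(d-1)(p-d)$. If $\|P_V^\perp u\|\le r<1$, a rotation through an angle of at most $\arcsin r$ moves $V$ onto this manifold. Such subspaces are therefore covered by $Cr^{-(d-1)(p-d)}$ balls of radius $Cr$, and their total mass is at most $Cr^s$. Integrating this bound gives
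$$\int\exp(-\|P_V^\perp\eta\|^2)\,\nu(dV)\le C(1+\|\eta\|)^{-s},\qquad\eta\in\mathbb R^p.\tag{4}$$

Write $F=F_1\gamma^{1/2}$, so that $\|F_1\|_2\le k$. The Fourier transform of $\gamma^{1/2}$ is proportional to $\exp(-\|\xi\|^2)$. The Cauchy–Schwarz inequality gives
$$|\mathcal FF(\xi)|^2\le C\int|\mathcal FF_1(\eta)|^2\exp(-\|\xi-\eta\|^2)\,d\eta.$$
Moreover,
$$\int_V\|\xi\|^s\exp(-\|\xi-\eta\|^2)\,d\xi\le C(1+\|\eta\|)^s\exp(-\|P_V^\perp\eta\|^2).$$
These two bounds, (4) and Plancherel's identity yield
$$\int\!\!\int_V\|\xi\|^s|\mathcal FF(\xi)|^2\,d\xi\,\nu(dV)\le Ck^2.$$

Let $\Delta=\Pi_VF(\cdot+\sqrt2\delta G)-\Pi_VF$. Since $1-\exp(-\delta^2\|\xi\|^2)\le(\delta\|\xi\|)^s$, Plancherel's identity on $V$ gives $\int E\|\Delta\|_2^2\,d\nu\le Ck^2\delta^s$. Also $\int|\Delta|^{1/2}\le Ck^{1/2}$, because $\Pi_VF\le k\gamma_V$. By Hölder's inequality,
$$\|\Delta\|_1\le\|\Delta\|_2^{2/3}\Big(\int|\Delta|^{1/2}\Big)^{2/3}\le Ck^{1/3}\|\Delta\|_2^{2/3}.$$
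Jensen's inequality completes the proof. □

**Proof of Theorem 1.** (i) By dominated convergence, $\|\mathbf f*\varphi_\delta-\mathbf f\|\to0$. Lemma 1 and (2) then give $D(V;\widehat{\mathbf f})\to D(V;\mathbf f)$ uniformly in $V$, almost surely. For $d<d_0$ the limit is continuous and positive on the compact set $\mathcal G_d$, whereas $\tau_n\to0$.

(ii) Define the continuous functions
$$b_k(V)=m^{-1}\sum_j\sum_{l\ge0}2^{-l}\omega_{2^{-k}}\big[\Pi_V\{f_j1_{A_l}1(f_j\le k\gamma)\}\big],$$
and let $\mathcal E_d=\{V\in\mathcal G_d:\sum_kk\,b_k(V)=\infty\}$.

Frostman's lemma [15, Theorem 8.8] states that a Borel set in Euclidean space with positive $t$-dimensional Hausdorff measure carries a probability measure giving mass at most $Cr^t$ to every ball of radius $r$. If $\dim_H\mathcal E_d>(d-1)(p-d)$, then $\mathcal E_d$ carries a measure $\nu$ as in Lemma 3. That lemma gives
$$\int\sum_kk\,b_k\,d\nu\le C\sum_kk^22^{-ks/3}<\infty,$$
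which contradicts the definition of $\mathcal E_d$. This proves the dimension bound.

Let $V\in\mathcal G_{d_0}\setminus\mathcal E_{d_0}$ be sufficient. Then $b_k(V)=o(1/k)$, and Lemma 2 gives $D(V;\mathbf f*\varphi_\delta)\le b_k(V)+4e_k$. By Lemma 1 and (2), almost surely
$$D(V;\widehat{\mathbf f})\le12e_k+o(1/k)=o(\tau_n).$$
Hence $\widehat d\le d_0$ eventually, and (i) gives equality. If $d_0=0$, the bias is zero because convolution preserves integrals. If $d_0=p$, part (i) suffices.

(iii) For Hölder links, use the second claim of Lemma 2. For Hölder densities, note that an orthant and its translate by $u$ differ on a set of normal probability at most $C\|u\|$. The first bound in Lemma 2 is therefore at most $C(\delta^a+k\delta+e_k)=o(\tau_n)$. □

We next show that neither the exceptional set nor (C2) can be removed. A *binary model* $(f,g)$ gives every machine the covariate density $f$ and a response $y\in\{-1,1\}$ with $E(y\mid x)=g(x)$. It is *regular* if $f$ and $g$ are infinitely differentiable and $f/\gamma$ is bounded above and away from zero.

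**Theorem 2.** *Let $1\le d<p$. Let $\widetilde d_n$ be any estimate with $\Pr(\widetilde d_n=p)\to1$ in every regular binary model with $d_0=p$. Call $V\in\mathcal G_d$ bad for $f$ if there is a continuous $g$ such that $(f,g)$ has central subspace $V$ and yet*
$$\limsup_{n\to\infty}\Pr(\widetilde d_n=p)=1.$$

*(i) There is a continuous density $f$, with $\gamma/2\le f\le2\gamma$, and a set of positive $(d-1)(p-d)$-dimensional Hausdorff measure whose members $V$ are bad for $f$ and satisfy $E(x\mid P_Vx)=P_Vx$.*

*(ii) There is a density $f\ge\gamma/2$ for which $\mu_d$-almost every $V$ is bad.*

**Proof of Theorem 2.** We first give a scheme common to both parts.

*Step 1. The diagonal scheme.* Let $\nu$ be a probability measure on $\mathcal G_d$. Start from $f^{(0)}=\gamma$ and $g_V^{(0)}(x)=\exp(-\|P_Vx\|^2)/2$. Given stage $k-1$ and a number $a_k>0$, Steps 2 and 3 supply functions $\widetilde g_V$, for $V$ in the support of $\nu$, with two properties.

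**(a)** The model $(f^{(k-1)},\widetilde g_V)$ is regular, $|\widetilde g_V-g_V^{(k-1)}|\le a_k$, and $\widetilde g_V$ is nonconstant on the line $\mathbb Ru$ for every nonzero $u\in V^\perp$.

**(b)** Suppose an event determined by a finite sample has $\nu$-average probability below $2^{-k}$ under $(f^{(k-1)},\widetilde g_V)$. Then the same is true under some regular models $(f^{(k)},g_V^{(k)})$, where $f^{(k)}$ does not depend on $V$, $g_V^{(k)}$ is a function of $P_Vx$, and
$$\|f^{(k)}-f^{(k-1)}\|_1\le2a_k,\qquad|g_V^{(k)}-g_V^{(k-1)}|\le a_k.$$

We take $a_1=1/20$ and $a_{k+1}\le a_k/2$. All regression functions in the construction then lie within $1/10$ of $g_V^{(0)}$, so they are nonconstant on $\mathbb Ru$ whenever $P_Vu\ne0$. For a positive density and a continuous regression function, a subspace $W$ is sufficient exactly when that function is invariant under translation along $W^\perp$. Hence the models in (a) have $d_0=p$.

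By dominated convergence, there is $n_k>n_{k-1}$ such that $\{\widetilde d_{n_k}\ne p\}$ has $\nu$-average probability below $2^{-k}$ under those models. Apply (b) to this event, and set $a_{k+1}=\min\{a_k/2,\,2^{-k}/(mn_k)\}$.

The densities converge in $L_1$ to some $f$, and the functions $g_V^{(k)}$ converge uniformly to a continuous function $g_V$ of $P_Vx$. In both constructions $f\ge0.9\gamma$, so $(f,g_V)$ has central subspace $V$. For $mn_k$ observations, its total variation distance from stage $k$ is at most $Cmn_ka_{k+1}\le C2^{-k}$. Therefore
$$\int\sum_k\Pr\nolimits_{f,g_V}(\widetilde d_{n_k}\ne p)\,\nu(dV)<\infty,$$
and $\nu$-almost every $V$ is bad for $f$.

*Step 2. Part (i).* Let $\nu$ be uniform on the subspaces containing the first coordinate axis. This is a normalized Hausdorff measure of dimension $(d-1)(p-d)$. Write $x=(X_1,\dots,X_p)$. Let $\psi(x)$ be $\exp(-X_2^2-\cdots-X_p^2)$ minus its mean under $\gamma$. With $s_0=0$ and frequencies $\theta_k$ to be chosen, put
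$$s_k=s_{k-1}+a_k\sin(\theta_kX_1),\qquad f^{(k)}=\gamma(1+s_k\psi),\qquad g_V^{(k)}=g_V^{(0)}+s_k,$$
$$\widetilde g_V=g_V^{(k-1)}+\frac{a_k^2\psi}{2(1+s_{k-1}\psi)}.$$
Each $f^{(k)}$ integrates to one. Along a line through the origin in $V^\perp$, only $\psi$ varies, and $\widetilde g_V$ is strictly increasing in $\psi$. This gives (a).

Relative to $\gamma$ times a fair sign, one observation at stage $k$ has density $(1+s_k\psi)(1+yg_V^{(k)})$. By the Riemann–Lebesgue lemma, as $\theta_k\to\infty$ this converges weak-star in $L_\infty$ to
$$(1+s_{k-1}\psi)(1+yg_V^{(k-1)})+ya_k^2\psi/2=(1+s_{k-1}\psi)(1+y\widetilde g_V).$$
The densities are uniformly bounded, and linear combinations of product functions are dense in $L_1$. So the joint densities of any fixed number of observations also converge weak-star. The probability of every event converges, and dominated convergence in $V$ gives (b).

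The limit $f=\gamma(1+s_\infty\psi)$ is continuous and lies between $0.9\gamma$ and $1.1\gamma$. It is invariant under $x\mapsto P_Vx-P_V^\perp x$, whence $E(x\mid P_Vx)=P_Vx$.

*Step 3. Part (ii).* Let $\nu=\mu_d$ and
$$\widetilde g_V=g_V^{(k-1)}+a_k^2\sin(e^{-\|x\|^2})\,\gamma/f^{(k-1)}.$$
The added term is positive and vanishes at infinity, which gives (a). This model is a mixture of two components. The first has subdensity $f^{(k-1)}-a_k\gamma$ and regression function $g_V^{(k-1)}$. The second has subdensity $a_k\gamma$ and regression function $g_V^{(k-1)}+a_k\sin(e^{-\|x\|^2})$.

Let $b_\eta$ be a smooth density supported in the ball of radius $\eta$. Let $\zeta$ be smooth, equal to one on the unit ball and to zero outside the ball of radius two. Draw centers $c_1,\dots,c_M$ independently from $\gamma$, and set
$$f^{(k)}=f^{(k-1)}-a_k\gamma+\frac{a_k}M\sum_{i=1}^Mb_\eta(\cdot-c_i),$$
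$$g_V^{(k)}(x)=g_V^{(k-1)}(x)+a_k\sin\Big[\sum_{i=1}^M\zeta\{P_V(x-c_i)/\eta\}\,e^{-\|c_i\|^2}\Big].$$

Fix $V$ and consider $N$ observations from this model, averaged over the centers. With probability at least $1-N^2/M$, no center is selected twice. The covariates from the second component are then independent with density $\gamma*b_\eta$, which tends to $\gamma$ in $L_1$ as $\eta\to0$.

Almost surely the projected centers differ from one another and from the projected covariates of the first component. Hence, with probability tending to one as $\eta\to0$, the regression function at every sampled point is within $O(\eta)$ of that of the corresponding mixture component. The total variation distance from a sample of $(f^{(k-1)},\widetilde g_V)$ thus has upper limit at most $N^2/M$.

Choose $M$ large and then $\eta$ small. The inequality in (b) holds on average over the centers, so it holds for some fixed centers. □

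By Theorem 1(i), $\widehat d$ satisfies the hypothesis of Theorem 2. The two theorems therefore identify $(d-1)(p-d)$ as the smallest exceptional dimension that any such estimate can guarantee. The regular models used in Step 2 satisfy the linearity condition trivially, since their central subspace is $\mathbb R^p$. Thus linearity and sub-Gaussian tails alone do not allow any method to distinguish $d_0=1$ from $d_0=p$ consistently.

## 3. Detection boundary for distributed data

We now ask how strong an additional direction must be to be found. The number of machines may grow, and we require only $n\ge2$ and $N\to\infty$. Fix $1\le d<\min(p,q)$ and $L\ge2$. Constants may depend on $p,q,L$.

**(C3)** At every machine, $f_j\le L\gamma$ and $y\in[-1,1]^q$.

Slice indicators are a typical choice of $y$. Let $T=1$ denote rejection of $d_0\le d$. In view of Theorem 2 and [19], we ask for validity at most subspaces, and define the size
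$$\alpha(T)=\sup_{f_1,\dots,f_m}\int\sup_{\text{links}}\Pr(T=1)\,\mu_d(dV).$$
The suprema are subject to (C3), and the inner one is over links for which $V$ is sufficient. The integral is an outer integral. By Markov's inequality, whatever the covariate densities, the level is at most $\alpha(T)^{1/2}$ for all links outside a set of subspaces of measure $\alpha(T)^{1/2}$.

We measure power in a setting that favors the method of [3]. Let $\beta(T,s)$ be the supremum of $\Pr(T=0)$ over models satisfying (C3) with standard normal covariates and $\sigma_{d+1}(B_0)\ge s$, where $B_0$ is given by (1). Put
$$\rho=\max\{N^{-1/2},\,(Nn)^{-(p-d)/(2p)}\},\qquad\ell=\log N.$$

To define our test, let $\delta=\rho^{2/(p-d)}$, $r=4\ell^{1/2}$ and $\chi(x)=1(\|x\|\le r)$. Then
$$r\delta\to0,\qquad(r\delta)^p=o(\rho),\qquad\max\{1,(n\delta^d)^{-1}\}\le N\rho^2.\tag{5}$$
Let $K$ be a smooth radial kernel supported in the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,p-1$. Write $K_\delta=\delta^{-d}K(\cdot/\delta)$, regarded as a function on $V$. Define
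$$H_V(x,y,x')=\chi(x)\chi(x')\frac{K_\delta\{P_V(x-x')\}}{\gamma_V(P_Vx)+\rho}\,P_V^\perp(x-x')y^\top.$$
Each machine takes two disjoint halves of size $\lfloor n/2\rfloor$. It averages $H_V$ over all pairs with $(x,y)$ in the first half and $x'$ in the second. Let $\widehat\Theta(V)$ be the average of these $m$ matrices, and $\Theta(V)$ its expectation. The test $T^*$ rejects when
$$\min_{V\in\mathcal G_d}\|\widehat\Theta(V)\|_F>\tau,\qquad\tau=\rho\,\ell^{d+2}.$$

**Theorem 3.** *For all large $N$ and all $n\ge2$, $\alpha(T^*)\le C\ell^{-2}$ and $\beta(T^*,2\tau)\le1/N$.*

We treat the mean and the fluctuation separately. Write $z=P_Vx$ and $w=P_V^\perp x$.

**Lemma 4.** *Under (C3), there is a function $b$ on $\mathcal G_d$, not depending on the links, such that $\int b\,d\mu_d\le C\rho r^{d/2}$ and $\|\Theta(V)\|_F\le b(V)$ whenever $V$ is sufficient. If all $f_j=\gamma$, then $\|\Theta(V)-P_V^\perp B_0\|_F\le C\rho r^d$ for all $V$ and all links.*

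**Proof of Lemma 4.** It suffices to treat one machine. Let $h=\Pi_V(\chi f)$ and $h_1=P_V^\perp\Pi_V(x\chi f)$. Both are bounded in norm by $C\gamma_V(z)1(\|z\|\le r)$. If $E(y\mid x)=g(z)$, then
$$\Theta(V)=\int_V\frac{h_1(K_\delta*h-h)-h(K_\delta*h_1-h_1)}{\gamma_V+\rho}\,g^\top.$$
By the Cauchy–Schwarz inequality, we may take
$$b(V)=Cr^{d/2}\sum_F\|K_\delta*\Pi_VF-\Pi_VF\|_2,$$
where $F$ runs over $\chi f$ and the $p$ coordinates of $x\chi f$. Each has $\|F\|_2\le C$.

For nonnegative $J$, polar coordinates give
$$\int\!\!\int_VJ(\xi)\,d\xi\,\mu_d(dV)=c\int_{\mathbb R^p}J(\xi)\|\xi\|^{d-p}\,d\xi.$$
The moment conditions on $K$ imply $|1-\mathcal FK(\delta\xi)|^2\le C(\delta\|\xi\|)^{p-d}$. By Plancherel's identity,
$$\int\|K_\delta*\Pi_VF-\Pi_VF\|_2^2\,\mu_d(dV)\le C\delta^{p-d}\|F\|_2^2\le C\rho^2.$$
This proves the first claim.

If $f=\gamma$, symmetry gives $h_1=0$. Thus $\Theta(V)=E\{R(x)wy^\top\}$, where $R=\chi\,(K_\delta*h)/(\gamma_V+\rho)$ is bounded. The region $\|x\|>r/2$ contributes $O(1/N)$ to both $\Theta(V)$ and $P_V^\perp B_0=E(wy^\top)$. On its complement, the normal tail bound and Taylor's formula give
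$$K_\delta*h(z)=\gamma_V(z)[1+O\{1/N+(r\delta)^p\}].$$
So $|R-1|\le C\rho+\rho/\gamma_V(z)$ there. Integrating against $\|w\|\gamma$ proves the second claim. □

**Lemma 5.** *Under (C3), for large $N$, with probability at least $1-1/N$,*
$$\sup_V\|\widehat\Theta(V)-\Theta(V)\|_F\le C\rho\{\ell^{(d+6)/4}+\ell^{5/2}\}=o(\tau).$$

**Proof of Lemma 5.** The function $H_V$ is Lipschitz in $V$ with constant at most $N^C$. By a net argument, it suffices to prove the bound for fixed $V$ with failure probability $N^{-A}$, for an arbitrary constant $A$.

Let $M_j(z)$ count the second-half covariates $x'$ at machine $j$ with $\|x'\|\le r$ and $\|P_Vx'-z\|\le\delta$. Since $r\delta\to0$, $\gamma_V$ varies by a bounded factor on balls of radius $2\delta$ centered in $\{\|z\|\le r\}$. Bernstein's inequality and a $\delta$-net show that, with the required probability,
$$M_j(z)\le C\{n\delta^d\gamma_V(z)+\ell\}\quad\text{for all }j\text{ and }\|z\|\le r,\tag{6}$$
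$$\sum_{x'}\frac{\chi(x')}{\gamma_V(P_Vx')+\rho}\le C(Nr^d+\ell/\rho)\le CNr^d.\tag{7}$$
The sum in (7) runs over all second halves.

Condition on second halves satisfying (6) and (7). Then $\widehat\Theta(V)$ is an average of $m\lfloor n/2\rfloor$ independent terms $U_j(x_{i,j},y_{i,j})$. By (5) and (6),
$$\|U_j\|_F\le\frac{CrM_j(z)1(\|z\|\le r)}{n\delta^d\{\gamma_V(z)+\rho\}}\le Cr\ell N\rho.$$
Using (5)–(7) and $\int M_j\le Cn\delta^d$, we also obtain
$$\frac1m\sum_jE\|U_j\|_F^2\le\frac{Cr^2}m\sum_j\int_{\|z\|\le r}\frac{M_j}{n\delta^d}\Big\{1+\frac{\ell}{n\delta^d(\gamma_V+\rho)}\Big\}\le Cr^{d+2}\ell N\rho^2.$$
Bernstein's inequality gives the stated bound for the deviation from the conditional mean.

The conditional mean is itself an average of $m\lfloor n/2\rfloor$ independent terms, each bounded by $Cr\|K_\delta\|_1\le Cr$. By Hoeffding's inequality it lies within $Cr(\ell/N)^{1/2}$ of $\Theta(V)$ with the required probability. □

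**Proof of Theorem 3.** If $V$ is sufficient and $b(V)\le\tau/2$, the test accepts on the event of Lemma 5. Hence
$$\alpha(T^*)\le1/N+2\tau^{-1}\int b\,d\mu_d\le C\ell^{-2}.$$
Under the alternative, $\|P_V^\perp B_0\|_F\ge\sigma_{d+1}(B_0)\ge2\tau$ for every $V\in\mathcal G_d$. By Lemmas 4 and 5, $\min_V\|\widehat\Theta(V)\|_F\ge2\tau-o(\tau)$ with probability at least $1-1/N$. □

The next theorem shows that $\rho$ cannot be improved, even with unlimited communication.

**Theorem 4.** *For every $\eta>0$ there is $c>0$ such that, for all large $N$ and all $n\ge2$, every test satisfies $\alpha(T)+\beta(T,c\rho)\ge1-\eta$.*

**Proof of Theorem 4.** For each $V$, choose measurably an orthonormal basis whose first $d$ vectors span $V$. Write $(z,w)$ for the coordinates of $x$ in this basis. We use responses
$$y=(\mathrm{sign}\,z_1,\dots,\mathrm{sign}\,z_d,\,Y,\,0,\dots,0),\qquad Y\in\{-1,1\}.$$
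For standard normal covariates, the leading block of order $d+1$ of $B_0$ is triangular in this basis. Its entries are bounded, and its first $d$ diagonal entries equal $(2/\pi)^{1/2}$. Hence
$$\sigma_{d+1}(B_0)\ge c\,\Big|m^{-1}\sum_jE_j(w_1Y)\Big|.\tag{8}$$

Let $c_1\in(0,1)$ be small. If $\rho=N^{-1/2}$, take all $f_j=\gamma$ and compare $E(Y\mid x)=0$ with $E(Y\mid x)=c_1N^{-1/2}\,\mathrm{sign}\,w_1$. The Kullback–Leibler divergence of the samples is at most $Cc_1^2$. Pinsker's inequality and (8) give the claim.

Otherwise, redefine $\delta=c_1(Nn)^{-1/p}$ and put $\epsilon=\delta^{(p-d)/2}$. In this case $n\delta^d\le1$ and $\epsilon=c_1^{(p-d)/2}\rho$.

*Step 1. Densities that do not depend on $V$.* Call the cubes of the lattice $\delta\mathbb Z^p$, in the original coordinates, *cells*. Let $\xi(x)\in\{-1,1\}$ be odd and constant on cells, with independent fair signs on different antipodal pairs of cells. Then $f_\xi=\gamma(1+\xi/2)$ is a density satisfying (C3). Each machine receives an independent copy of $\xi$.

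*Step 2. Links that depend on $V$.* Pack $[1,2]^d$ with disjoint cubes $Q$ of side $4p^{1/2}\delta$. Their number is of order $\delta^{-d}$. A cell is *active for $Q$* if it lies inside $Q\times[1,2]^{p-d}$ in the coordinates $(z,w)$. Cells have diameter $p^{1/2}\delta$, so the number $k_Q$ of active cells is of order $\delta^{d-p}=\epsilon^{-2}$. All active cells together have normal probability at least $c$.

For $z\in Q$, let
$$g_\xi(z)=\tfrac14\sin\Big(k_Q^{-1/2}\sum_{\text{cells active for }Q}\xi\Big),$$
and let $g_\xi=0$ elsewhere. Define $\kappa(x)=E_\xi\{\xi(x)g_\xi(z)\}/2$. On a cell active for $Q$,
$$\kappa=\tfrac18\sin(k_Q^{-1/2})\cos^{k_Q-1}(k_Q^{-1/2})\in[c\epsilon,C\epsilon].$$
Elsewhere $\kappa=0$, since the antipodes of the cells active for $Q$ lie over $-Q$.

The null model has density $f_\xi$ and $E(Y\mid x)=g_\xi(z)$, so $V$ is sufficient. The alternative has density $\gamma$ and $E(Y\mid x)=g_\xi(z)+\kappa(x)$. Under the alternative, $E(w_1Y)=E(w_1\kappa)\ge c\epsilon$ for every $\xi$. By (8), $\sigma_{d+1}(B_0)\ge c\epsilon$.

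*Step 3. The mixtures over $\xi$ are close.* Let $\mathcal C$ be the event that two covariates on one machine fall in equal or antipodal cells. For normal covariates, $\Pr(\mathcal C)\le CNn\delta^p=Cc_1^p$. Outside $\mathcal C$, we have $E_\xi\prod_i\{1+\xi(x_{i,j})/2\}=1$ at every machine. The two mixtures therefore give the covariates the same density there.

Condition on covariates outside $\mathcal C$. Under the alternative, the signs remain independent and fair. Under the null they remain independent, with mean $1/2$ for each $\xi(x_{i,j})$ and mean zero on unoccupied pairs of cells. In both cases, the groups of responses belonging to different machines or different cubes $Q$ are independent. Responses outside the cubes are fair signs.

Let $n_Q$ count the covariates of a given machine with $z\in Q\cup(-Q)$. If $n_Q\le1$, the two conditional laws of the group agree, because a single response over $Q$ has mean $\kappa(x)$ under both.

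In general, the signs active for $Q$ can be coupled under the two laws so that at most $n_Q$ of them differ. The response means then differ by at most $Cn_Q\epsilon$, and all lie in $[-3/8,3/8]$. By joint convexity, the divergence for the group is at most $Cn_Q^3\epsilon^2$.

The count $n_Q$ is binomial with mean at most $Cn\delta^d\le C$, so $E\{n_Q^31(n_Q\ge2)\}\le C(n\delta^d)^2$. Summing over cubes and machines, the expected conditional divergence outside $\mathcal C$ is at most
$$Cm\delta^{-d}(n\delta^d)^2\epsilon^2=CNn\delta^p=Cc_1^p.$$
By Pinsker's inequality, the mixtures are within total variation distance $\eta$ when $c_1$ is small.

For every $V$, the null mixture thus rejects with probability at least $1-\eta-\beta(T,c\rho)$. The random densities do not depend on $V$. By Fubini's theorem, the $\mu_d$-average of this rejection probability is at most $\alpha(T)$. □

When $n=N^a$, as in [3], the boundary is, up to logarithms,
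$$N^{-\min\{1/2,\ (1+a)(p-d)/(2p)\}}.$$
The oracle exponent $1/2$ is attained exactly when $a\ge d/(p-d)$. For a single sample this reads $p\ge2d$. At the other extreme, two observations per machine give the boundary $N^{-(p-d)/(2p)}$. Additional covariates improve the exponent, because each projection then averages the density over more directions.

## 4. Concluding remarks

The usual defense of the linearity condition is that it nearly holds at most subspaces. Our results show that, at most subspaces, order determination needs neither linearity nor smoothness, and they measure the set on which it can fail.

These results describe statistical limits for fixed $p$. Both procedures search over subspaces, and we have not studied their numerical performance or minimized their communication. The power bound in Theorem 3 is stated for normal covariates, and it differs from the lower bound by a logarithmic factor. Removing that factor, and finding procedures whose cost is polynomial in $p$, remain open.
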